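# For Concave Losses and Bounded Noise, a Root-$n$ 2-Wasserstein Radius Is Valid up to Dimension Three and Fails by $(\log n)^{3/4}$ in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the 2-Wasserstein radius can be in distributionally robust optimization with vector autoregressive data, bounded i.i.d. noise, and losses concave in the data. In dimension $d\le3$, given a valid confidence region for the transition matrix, a radius of order $n^{-1/2}$ certifies every such loss, uniformly over noise laws. In dimension four, we construct a noise law and a loss, both depending on $n$, that require a radius of order $(\log n)^{3/4}n^{-1/2}$ unless the matrix region is comparably wide. We prove that this order suffices in dimension four up to a factor $(\log\log n)^{3/2}$.

## 1. Introduction

A decision that must be made before the outcome $y$ is observed is often chosen by solving
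$$\min_{x\in\mathcal D}\ \mathbb E_{y\sim F}[h(x,y)].$$
When only a sample from $F$ is available, *distributionally robust stochastic optimization* (DRSO) solves instead
$$\min_{x\in\mathcal D}\ \max_{G\in\mathcal U}\ \mathbb E_{y\sim G}[h(x,y)].$$
The robust value should bound the true cost from above. Whether it does depends on the size of $\mathcal U$.

A popular choice of $\mathcal U$ is a Wasserstein ball around the empirical distribution $F_n$, wide enough to contain $F$ [16]. The required radius follows from the rates in [10]. Radii of order about $n^{-1/2}$ are known for loss families of controlled complexity [5, 11].

Dou and Anitescu [8] extended Wasserstein DRSO to vector autoregressive (VAR) data with bounded noise, and obtained a saddle point problem for losses concave in $y$. They select the radius from the inequality $\mathbb P(d_w(F,F_n)\ge\varepsilon)\le C_0\exp(-C_1n\varepsilon^2)$ for the 2-Wasserstein distance $d_w$ [8, Lemma 4.2]. This inequality fails even on the line, since $d_w(F,F_n)$ has order $n^{-1/4}$ when $F$ is uniform on two points.

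Their radius might nevertheless be right. For concave losses, the ball need not contain $F$, but only a law below $F$ in the convex order. The distance from $F_n$ to such laws is the barycentric weak transport cost of [13], or Wasserstein projection distance [3, 12]. The sampling bounds in [3, 14] control it by $d_w(F,F_n)$, so they give no worst-case rate better than $n^{-1/4}$. Central limit theorems for it are studied in [18].

Our contribution is to decide when a root-$n$ radius is valid for all concave losses and all noise laws supported in a given ball. It is valid for $d\le3$, with no logarithmic factor, and invalid for $d\ge4$. For $d=4$, the smallest valid radius is $(\log n)^{3/4+o(1)}n^{-1/2}$. A factor $(\log n)^{1/2}$ comes from a multiscale effect familiar from optimal matching [2]. The remaining $(\log n)^{1/4}$ comes from placing the noise on nested shells of geometrically decreasing mass.

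## 2. Model and Robust Formulation

We observe $y_0,\dots,y_n\in\mathbb R^d$ from
$$y_t=Ay_{t-1}+\xi_t .$$
The $\xi_t$ are i.i.d. with a zero-mean law $F$ supported in a known ball $\Xi=RB$, where $B$ is the closed Euclidean unit ball. We do not assume that $A$ is stable.

Let $F_n^{A'}$ be the empirical law of the residuals $y_t-A'y_{t-1}$, $1\le t\le n$, and put $F_n=F_n^A$. The true cost and the robust cost of [8] are
$$J(x)=\int h(x,Ay_n+\xi)\,dF(\xi),$$
$$\hat J(x)=\sup\Big\{\int h(x,A'y_n+\xi)\,dG(\xi):\ A'\in\Omega,\ G(\Xi)=1,\ d_w(G,F_n^{A'})\le\varepsilon_1\Big\}.$$
Here $\Omega$ is a data-dependent set of matrices, for example a self-normalized confidence region [1]. We take it as given and write $\varepsilon_2=\sup_{A'\in\Omega}\|A'-A\|$. A loss is *concave* if every $h(x,\cdot)$ is finite and concave on $\mathbb R^d$.

All proofs take $R=1$, which is no restriction after rescaling. We write $Ff=\int f\,dF$, and $\lesssim$ hides absolute constants. For convex $f$, the *slope* $s_f(y)$ is the smallest norm of a subgradient at $y$.

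### Projection Distance

On $(\mathbb R^d)^n$ let $\langle v,b\rangle_n=\frac1n\sum_i\langle v_i,b_i\rangle$, with norm $\|\cdot\|_n$. Write $\xi=(\xi_1,\dots,\xi_n)$.

**Definition 2.1.** Let $\mathcal C(F)$ be the compact convex set of vectors $b$ with $b_i=\int y\,dF_i$, where $F_1,\dots,F_n$ are probability measures with $F=\frac1n\sum_iF_i$. The *projection distance* is
$$\Delta_n=\min_{b\in\mathcal C(F)}\|\xi-b\|_n .$$

This is the distance of [3, 12, 13] mentioned above. By Jensen's inequality,
$$\frac1n\sum_if(b_i)\le Ff\qquad\text{for } b\in\mathcal C(F)\text{ and convex } f.\tag{1}$$

## 3. Critical Radius and Dual Representation

For $v\in(\mathbb R^d)^n$ and $c\in\mathbb R^n$, let $f_{v,c}(y)=\max_i(\langle v_i,y\rangle-c_i)$. Kantorovich duality [21, Theorem 5.10] gives
$$\sigma_F(v):=\max_{b\in\mathcal C(F)}\langle v,b\rangle_n=\min_c\Big(Ff_{v,c}+\frac1n\sum_ic_i\Big).\tag{2}$$
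For an optimal decomposition and an optimal $c$, the $i$th affine function attains the maximum in $f_{v,c}$ at $F_i$-almost every point. The usual formula for the distance to a convex set reads
$$\Delta_n=\max_{\|v\|_n\le1}\big(\langle v,\xi\rangle_n-\sigma_F(v)\big).\tag{3}$$

We first show that $\Delta_n$ is the radius that matters.

**Theorem 3.1.**

(a) *If $A\in\Omega$ and $\varepsilon_1\ge\Delta_n$, then $J(x)\le\hat J(x)$ for every $x$ and every concave loss.*

(b) *Let $A=0$, $y_0=0$ and $\theta>0$. There is a loss, depending only on $F,n,\theta$, that is linear in $x$ on a simplex and smooth and concave in $y$, such that $J\equiv0$ and*
$$\min_x\hat J(x)\le\varepsilon_1+2R\varepsilon_2+\theta-\Delta_n .$$

*Proof.* (a) Let $b$ attain the minimum in Definition 2.1. The law $G=\frac1n\sum_i\delta_{b_i}$ is supported in $\Xi$ and satisfies $d_w(G,F_n)\le\Delta_n$. Apply (1) to $f=-h(x,Ay_n+\cdot)$.

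(b) Let $V$ be a finite $\theta/4$-net of $\{\|v\|_n\le1\}$. For $v\in V$, take $c$ optimal in (2). Log-sum-exp smoothing gives a smooth convex $\tilde f_v$ with $f_{v,c}\le\tilde f_v\le f_{v,c}+\theta/2$. Define
$$h(x,y)=\sum_{v\in V}x_v\big(F\tilde f_v-\tilde f_v(y)\big).$$
Then $J\equiv0$.

For feasible $(A',G)$, the law $G'$ of $A'y_n+\xi$ satisfies $d_w(G',F_n)\le\varepsilon':=\varepsilon_1+2\varepsilon_2$. Couple $G'$ optimally with $F_n$, and bound $\tilde f_v$ below by the $i$th affine function on the mass sent to $\xi_i$. This gives
$$G'\tilde f_v\ge\langle v,\xi\rangle_n-\frac1n\sum_ic_i-\varepsilon'.$$
At the vertex indexed by $v$, therefore, $\hat J\le\sigma_F(v)-\langle v,\xi\rangle_n+\varepsilon'+\theta/2$. The objective in (3) is 2-Lipschitz, so it is at least $\Delta_n-\theta/2$ at some $v\in V$. ∎

For $n\ge16$, define
$$\Gamma_d(n)=1\quad(d\le3),\qquad\Gamma_4(n)=(\log n)^{3/4}(\log\log n)^{3/2}.$$
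Our main result is the following.

**Theorem 3.2.** *There are absolute constants $c,C,n_0>0$ with these properties.*

(a) *Let $d\le4$, $n\ge16$ and $0<\delta<1$. For every $F$ supported in $RB$, with probability at least $1-\delta$,*
$$\Delta_n\le CR\,\frac{\Gamma_d(n)+\sqrt{\log(2/\delta)}}{\sqrt n}.\tag{4}$$
*If $\varepsilon_1$ is at least this large and $\mathbb P(A\in\Omega)\ge1-\delta'$, then with probability at least $1-\delta-\delta'$ we have $J\le\hat J$ for all concave losses simultaneously.*

(b) *Let $d\ge4$ and $n\ge n_0$. There is a zero-mean $F$ supported in $RB$ such that, with probability at least $1-4e^{-c(\log n)^{3/2}}$,*
$$\Delta_n\ge2cR\,(\log n)^{3/4}n^{-1/2}.\tag{5}$$
*For $A=0$ and $y_0=0$, there is also a loss as in Theorem 3.1(b) such that, on this event, $\min_x\hat J(x)<\min_xJ(x)$ whenever*
$$\varepsilon_1+2R\varepsilon_2\le cR(\log n)^{3/4}n^{-1/2}.$$

The assertions about costs follow from (4), (5) and Theorem 3.1. We prove (4) in §4 and (5) in §5.

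The order $n^{-1/2}$ for $d\le3$ is optimal, since $\Delta_n\ge|\frac1n\sum_i\xi_i|$. In (b), a matrix region with $\varepsilon_2=O(\sqrt{\log n/n})$ is too small to compensate for a root-$n$ radius.

## 4. Concentration Inequalities

As a function of $\xi$, the distance $\Delta_n$ is convex and $n^{-1/2}$-Lipschitz in the Euclidean norm. Talagrand's inequality for convex functions of independent bounded vectors [19] gives
$$\mathbb P(|\Delta_n-\operatorname{med}\Delta_n|\ge t)\le4e^{-nt^2/16}.\tag{6}$$
It remains to bound $\mathbb E\Delta_n$. By embedding, we may assume $d\in\{3,4\}$.

Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussians. For $x_1,\dots,x_m\in B$, let $\mathcal F$ be the class of convex functions $f:\mathbb R^d\to[0,\infty)$ with
$$\min_Bf=0,\qquad\sum_{i=1}^ms_f(x_i)^2\le m.$$
Let $W_m$ be the supremum, over all choices of the points, of $\mathbb E\sup_{f\in\mathcal F}\sum_i\gamma_if(x_i)$.

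**Lemma 4.1** (Symmetrization). $\mathbb E\Delta_n\lesssim W_{2n}/n$.

*Proof.* Let $F_n'$ be the empirical law of an independent sample $\xi'$, and let $\Delta'$ be the distance from $\xi$ to $\mathcal C(F_n')$. By (2), $\mathbb E\sigma_{F_n'}(v)\le\sigma_F(v)$. Hence (3) gives $\mathbb E\Delta_n\le\mathbb E\Delta'$.

Suppose $\Delta'>0$. Let $b$ be the projection of $\xi$ on $\mathcal C(F_n')$, and put $v=(\xi-b)/\Delta'$. Then $b$ attains $\sigma_{F_n'}(v)$. For $f=f_{v,c}$ with $c$ optimal, the optimality condition after (2) gives
$$v_i\in\partial f(b_i),\qquad\frac1n\sum_if(b_i)=F_n'f,\qquad F_n's_f^2\le1.$$
As in [12], we pass to the Moreau envelope
$$u(y)=\min_x\Big\{f(x)+\frac{|x-y|^2}{2\Delta'}\Big\}.$$
It satisfies $u\le f$ and $|\nabla u|\le s_f$. Since $\xi_i=b_i+\Delta'v_i$, we also have $\nabla u(\xi_i)=v_i$ and $u(\xi_i)=f(b_i)+\Delta'|v_i|^2/2$. Thus $(F_n-F_n')u\ge\Delta'/2$.

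The function $(u-\min_Bu)_+$ belongs to the class $\mathcal F$ of the pooled $2n$ points. This class is unchanged when $\xi_i$ and $\xi_i'$ are swapped. Symmetrization with random signs, followed by the comparison of signs with Gaussians, completes the proof. ∎

The functions in $\mathcal F$ have no common Lipschitz constant, so we divide space into pieces on which they can be controlled. A *box* $Q$ is a nondegenerate affine image of a cube. Its *half-box* $\frac12Q$ is the concentric copy of half the size.

Part (a) of the next lemma is a version of the economical coverings by Macbeath regions [4]. Part (b) localizes the count. The outward displacement in the proof goes back to Dudley [9].

**Lemma 4.2** (Covering by boxes). *There is a constant $\alpha\in(0,1/30]$ such that the following holds for every compact convex $K\subset B$ and finite $P\subset K$.*

(a) *For $0<w\le1$, the set $P$ is covered by $\lesssim w^{-(d-1)/2}$ half-boxes whose boxes lie in $K+wB$.*

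(b) *Let $K^-\subset K$ be nonempty, compact and convex, and let $0<r\le3$. Suppose that $(1-2\alpha)r\le\operatorname{dist}(y,K^-)\le(1-\alpha)r$ for $y\in P$. Then $P$ is covered by $\lesssim r^{-(d+1)/2}\operatorname{vol}Z$ half-boxes whose boxes lie in $K+rB$, where*
$$Z=\{z:\ \operatorname{dist}(z,K)\le2,\ \ 2+r/4\le\operatorname{dist}(z,K^-)\le2+r\}.$$

*Proof.* Every convex body $D$ has a self-concordant barrier $\Phi$ with a parameter $\nu\ge1$ depending only on the dimension [17, Chapter 2]. For $y$ in the interior of $D$, write
$$v(y)=\nabla\Phi(y),\quad H(y)=\nabla^2\Phi(y)\succ0,\quad E(y,t)=\{y+e:e^\top H(y)e\le t^2\}.$$
We use three standard properties:

- **(B1)** $E(y,1)\subset D$.
- **(B2)** $(1-t)^2H(y)\preceq H(y')\preceq(1-t)^{-2}H(y)$ for $y'\in E(y,t)$ and $t<1$.
- **(B3)** $\langle v(y),x-y\rangle\le\nu$ for $x\in D$.

Suppose that $P$ lies in the interior of $D$. Choose centers $y_1,\dots,y_N\in P$ greedily, each outside the earlier ellipsoids $E(y_i,1/4)$, until these cover $P$. Since $d\le4$, each $E(y_i,1/4)$ lies in the half-box of a box contained in $E(y_i,1)\subset D$. By (B2), the ellipsoids $E(y_i,1/10)$ are disjoint. If $U$ is their union, (B2) also gives
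$$N\lesssim\int_U\sqrt{\det H}\,dy.$$

Let $\Psi$ be convex and smooth away from zero, and put $z(y)=y+\nabla\Psi(v(y))$. This map is injective, because
$$\langle z(y)-z(y'),v(y)-v(y')\rangle\ge\langle y-y',v(y)-v(y')\rangle>0\qquad(y\ne y').$$
Its Jacobian is $\det(I+\nabla^2\Psi\,H)\ge(\det\nabla^2\Psi\det H)^{1/2}$. So for $U'\subset U$ on which $\Psi$ is smooth at $v(y)$,
$$\int_{U'}\sqrt{\det H}\,dy\le\frac{\operatorname{vol}z(U')}{\inf_{y\in U'}\sqrt{\det\nabla^2\Psi(v(y))}}.\tag{7}$$

(a) Take $D=K+wB$. By (B1) and convexity, $y+0.9wB\subset D$ for $y\in U$. Then (B3) gives $|v|\lesssim1/w$.

On the part of $U$ where $|v|<1$, use $\Psi=|v|^2/2$. By (7), this part contributes $\lesssim1$.

On the part where $1/\rho\le|v|<2/\rho$, with $\rho\le1$ dyadic, use $\Psi=|v|+\rho^2|v|^2/2$. Then $\det\nabla^2\Psi\gtrsim\rho^{d+1}$, and (B3) gives
$$1-\nu\rho\le\operatorname{dist}(z,D)\le1+2\rho.$$
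By Steiner's formula, such $z$ fill a volume $\lesssim\rho$. This part therefore contributes $\lesssim\rho^{-(d-1)/2}$. Sum over $\rho\gtrsim w$.

(b) Take $D=K^-+rB$ and $\alpha=1/(30\nu)$, and write $\kappa(y)=\operatorname{dist}(y,K^-)$. A point $y\in E(y_i,1/10)$ equals $0.9y_i+0.1x$ for some $x\in D$. By convexity,
$$\operatorname{dist}(y,K)\le r/10,\qquad r-\kappa(y)\ge0.9\alpha r.$$
The body $D$ has a supporting hyperplane at distance $r-\kappa(y_i)$ from $y_i$, and $E(y_i,1)$ is symmetric and lies on one side of it. Hence $r-\kappa(y)\le1.1(r-\kappa(y_i))\le3\alpha r$.

We claim that on $U$,
$$8\nu/r\le|v(y)|\le60\nu^2/r.\tag{8}$$
The upper bound follows from (B3), since $y+(r-\kappa(y))B\subset D$. For the lower bound, let $k$ be the projection of $y$ on $K^-$, and put $\phi(s)=\Phi(k+s(y-k)/\kappa(y))$ for $|s|<r$. Property (B1) gives $\phi''(s)\ge(r-s)^{-2}$, and (B3) gives $\phi'(0)\ge-\nu/r$. Therefore
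$$|v(y)|\ge\phi'(\kappa(y))\ge\frac1{3\alpha r}-\frac{\nu+1}r\ge\frac{8\nu}r.$$

Now use $\Psi=(2-r/2)|v|+r^2|v|^2/(960\nu^2)$. By (8), $\det\nabla^2\Psi\gtrsim r^{d+1}$ and $z=y+\tau\omega$, where $\omega=v/|v|$ and $2-r/2\le\tau\le2-3r/8$. It follows that $\operatorname{dist}(z,K)\le2$ and $\operatorname{dist}(z,K^-)\le2+r$.

For $x\in K^-$, apply (B3) at $x+r\omega$ to get $\langle\omega,y-x\rangle\ge7r/8$. Hence $|z-x|\ge2+3r/8$. Thus $z(U)\subset Z$, and (7) finishes the proof. ∎

Next we treat a single box. For $m\ge16$, put $\Lambda=1$ if $d=3$, and $\Lambda=(\log m)^{1/2}(\log\log m)^{3/2}$ if $d=4$.

**Lemma 4.3** (Convex functions on one box). *Let $x_i\in\frac12Q$ for $i\in I$, where $|I|\le m$. Let $S(\mu)$ be the supremum of $\sum_{i\in I}\gamma_i(\varphi-\varphi')(x_i)$ over convex $\varphi,\varphi':Q\to[0,1]$ that differ at no more than $\mu$ indices. Then $\mathbb ES(\mu)\lesssim\Lambda\sqrt\mu$.*

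*Moreover, for each $\lambda\ge1$ there is a random variable $Y\ge0$ with $\mathbb EY\lesssim|I|\lambda^{-2}$ such that*
$$S(\mu)^2\lesssim\Lambda^2\mu\log(2\lambda)+Y\qquad\text{for all integers }0\le\mu\le|I|.\tag{9}$$

*Proof.* We may take $Q=[-2,2]^d$ and $\mu\ge1$. The functions are then 1-Lipschitz on $[-1,1]^d$. If two admissible differences are within $t$ in supremum norm, their vectors of values are within $t\sqrt{2\mu}$ in Euclidean norm.

For $d=3$, Bronshtein's theorem [6] bounds the supremum-norm entropy at scale $t$ by $\lesssim t^{-3/2}$. Dudley's integral gives $\mathbb ES(\mu)\lesssim\sqrt\mu\int_0^1t^{-3/4}dt\lesssim\sqrt\mu$.

For $d=4$, we exploit the fact that one function cannot be rough at every scale, as in Talagrand's treatment of matchings [20, Chapter 4].

*Expansion.* Extend $\varphi$ from $[-1,1]^4$ to a nonnegative convex 1-Lipschitz function $\tilde\varphi$ on $\mathbb R^4$. Put $u(z)=\min_y\{\tilde\varphi(y)+|y-z|^2/2\}$. Then $0\preceq\nabla^2u\preceq I$, and
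$$\varphi(x)=\max_{|z-x|\le1}\{u(z)-|z-x|^2/2\}\qquad(x\in[-1,1]^4).$$
So an approximation of $u$ on $Q$ determines $\varphi$ on $\frac12Q$ to the same accuracy.

Multiply $u$ by a fixed smooth cutoff equal to one on $Q$. Expand the product in compactly supported $C^3$ orthogonal wavelets, scaled to have supremum norm of order one. At level $j\ge0$ there are $\lesssim16^j$ coefficients $c_{j,p}$, and the supports have bounded overlap. The wavelet characterizations of Hölder and Sobolev spaces [15] give, in dimension four,
$$|c_{j,p}|\lesssim4^{-j},\qquad\sum_{j,p}c_{j,p}^2\lesssim1.\tag{10}$$

*Coding.* Let $T=\lceil\log_4m\rceil$ and $b=\lceil\log_2T\rceil$. For $0\le k\le T$, define the $k$th code of $\varphi$ as follows. For each $j\le k$, round $c_{j,p}$ toward zero to an integer multiple $q_{j,p}$ of a step, and record these integers. The step is $4^{-k}/b$ if $k-j<b$, and $4^{-k}/T$ otherwise. Functions with the same $k$th code are within $\lesssim4^{-k}$ of each other.

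Give the integers independent weights: $1-1/T$ for $q=0$, and $3/(\pi^2Tq^2)$ for $q\ne0$. Let $e^{-\ell_k}$ be the weight of the code. The zeros contribute $\lesssim16^k/T$ to $\ell_k$. The levels $j\le k-b$ contribute $\lesssim\sum_{l\ge b}16^{k-l}(b+l)\lesssim16^k/T$. Each remaining nonzero integer contributes $\lesssim b$. Hence
$$\ell_k\lesssim16^k/T+b\,\#\{(j,p):|c_{j,p}|\ge4^{-k}/b\}.$$
By (10), $\sum_{k\le T}16^{-k}\ell_k\lesssim b^3$.

*Chaining.* Code an admissible $g=\varphi-\varphi'$ by both codes, and let $\ell_k$ now be the sum of the two lengths. For each $k$th code that occurs, fix one admissible representative. Let $g_k$ be the representative for $g$, with $g_{-1}=0$ and $\ell_{-1}=0$.

The weights sum to at most one at each level. A Gaussian union bound therefore shows that, with probability at least $1-2e^{-t}$, for all $g$ and $k$,
$$\sum_i\gamma_i(g_k-g_{k-1})(x_i)\lesssim4^{-k}\sqrt{\mu(\ell_k+\ell_{k-1}+k+t)}.$$
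By Cauchy–Schwarz, $\sum_{k\le T}4^{-k}\sqrt{\ell_k}\lesssim\sqrt{Tb^3}\lesssim\Lambda$. The remainder $g-g_T$ contributes $\lesssim m^{-1}\sum_i|\gamma_i|$. Integration in $t$ gives $\mathbb ES(\mu)\lesssim\Lambda\sqrt\mu$.

Finally, $S(\mu)$ is nonnegative, nondecreasing in $\mu$, and $\sqrt\mu$-Lipschitz in $\gamma$. For a large constant $C$, Gaussian concentration gives
$$\mathbb E\big(S(\mu)^2-C\Lambda^2\mu\log(2\lambda)\big)_+\lesssim\mu\lambda^{-2}.$$
Let $Y$ be the sum of these positive parts over the powers of two $\mu\le2|I|$. Rounding $\mu$ up to a power of two proves (9). ∎

With $\mu=m$, this lemma bounds the empirical process over convex Lipschitz functions in dimension four by $n^{-1/2}(\log n)^{1/2}(\log\log n)^{3/2}$. The entropy integral, as used in [7], gives $n^{-1/2}\log n$.

No fixed family of boxes suits every $f\in\mathcal F$. We therefore adapt the boxes to the root mean square of the maximizer, which is a deterministic convex function.

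**Lemma 4.4** (Gaussian width). *For $m\ge16$, $W_m\lesssim\sqrt m\,\Gamma_d(m)$.*

*Proof.* It suffices to treat a finite subfamily of $\mathcal F$. Let $\hat f$ be its random maximizer, and put
$$\bar f=(\mathbb E\hat f^{\,2})^{1/2},\qquad K_j=\{y\in B:\bar f(y)\le2^j\}.$$
The function $\bar f$ is convex. Since $f(x_i)\le2s_f(x_i)$ for $f\in\mathcal F$, we have $\sum_i\bar f(x_i)^2\le4m$. So $K_1$ is nonempty, and $\bar f(x_i)\le2\sqrt m$.

*Step 1: grouping the points.* We partition the points, counted with multiplicity, into groups $P$. Each group has numbers $a,r,N,e$ and a compact convex set $K\supset P$ such that:

1. $\bar f\le4a$ on $K$.
2. $P$ is covered by $N$ half-boxes whose boxes lie in $K+rB$.
3. $|P|(a/r)^2\le e$ and $\mathbb E\sum_{x\in P}s_{\hat f}(x)^2\le e$.

The points with $\bar f(x)\le4$ form one group. For it take $K=K_2$, $a=1$, $r=5$, $e=m$, and the single box $[-2,2]^d$.

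Every other point satisfies $2^{j+1}<\bar f(x)\le2^{j+2}$ for some $j$ with $1\le j\lesssim\log m$. Assign it a number $r=3\big(\frac{1-2\alpha}{1-\alpha}\big)^l$, with $l\ge0$ an integer, such that
$$(1-2\alpha)r\le\operatorname{dist}(x,K_j)\le(1-\alpha)r.$$
For the group with label $(j,r)$, take $a=2^j$, $K=K_{j+2}$ and $e=\mathbb E\sum_Ps_{\hat f}^2$.

If $k$ is the point of $K_j$ nearest to $x$, then $\hat f(x)\le\hat f(k)+rs_{\hat f}(x)$. Taking $L^2$ norms gives $(a/r)^2\le\mathbb Es_{\hat f}(x)^2$, which proves property 3. Lemma 4.2(b), with $K^-=K_j$, gives property 2 with
$$N\lesssim r^{-(d+1)/2}\operatorname{vol}Z_{j,r}.$$

The sets $Z_{j,r}$ lie in $3B$ and have bounded overlap. Indeed, a point of $Z_{j,r}$ lies in $(K_{j+2}+2B)\setminus(K_j+2B)$, which leaves two choices of $j$. Its distance to $K_j$ then determines $r$ within a factor of four. Also, $\operatorname{vol}Z_{j,r}\lesssim r$ by Steiner's formula. Summing over groups, we obtain
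$$\sum e\le2m,\qquad\sum Nr^2\lesssim\begin{cases}1,&d=3,\\ \sqrt{\log m},&d=4.\end{cases}\tag{11}$$
For $d=4$, use bounded overlap when $r\ge1/\log m$, and use $\operatorname{vol}Z_{j,r}\lesssim r$ otherwise.

*Step 2: refining the boxes.* Fix a group and $\lambda\in\{1,2,4,\dots\}$. We claim that $P$ is covered by $\lesssim N\lambda^{(d-1)/2}$ half-boxes whose boxes lie in $K+(r/\lambda)B$.

Take one of the original boxes $Q$, with center $o$, and let $K'=\operatorname{conv}(P\cap\frac12Q)$. If $x\in K'$ and $u\in\frac12Q-o$, then $x+u\in Q\subset K+rB$. By convexity, $x+u/\lambda\in K+(r/\lambda)B$. Now apply Lemma 4.2(a) to $K'$ with $w=1/(2\lambda)$, in coordinates where $\frac12Q=[-\frac12,\frac12]^d$. This proves the claim. Assign each point of $P$ to one of the new half-boxes.

*Step 3: separating the slopes.* Put $f_t(y)=\inf_x\{f(x)+t|x-y|\}$. This function is convex and nonnegative, increases with $t$, and equals $f$ wherever $s_f\le t$. With $L=a/r$, define
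$$g_1=\hat f_L,\qquad g_\lambda=\hat f_{\lambda L}-\hat f_{\lambda L/2}\quad(\lambda=2,4,\dots).$$
Then $\hat f=\sum_\lambda g_\lambda$ on $P$. By property 3 and Markov's inequality, the number $\mu$ of points of $P$ where $g_\lambda\ne0$ satisfies
$$\mathbb E\mu\le4e/(\lambda L)^2.$$

Consider a box $Q$ from Step 2. For each vertex $p$, choose $k_p\in K$ with $|p-k_p|\le r/\lambda$. Then $\hat f_{\lambda L}(p)\le\hat f(k_p)+a$. Hence, throughout $Q$,
$$0\le\hat f_{\lambda L/2}\le\hat f_{\lambda L}\le A_Q:=a+\sum_p\hat f(k_p).$$
The points $k_p$ are deterministic, so property 1 gives $\mathbb EA_Q^2\lesssim a^2$.

Let $\mu_Q$ count the points assigned to $Q$ where $g_\lambda\ne0$, and let $S_Q$ be the supremum in Lemma 4.3 for the points assigned to $Q$. By Cauchy–Schwarz and (9),
$$\begin{aligned}\mathbb E\sum_{x_i\in P}\gamma_ig_\lambda(x_i)&\le\Big(\mathbb E\sum_QA_Q^2\Big)^{1/2}\Big(\mathbb E\sum_QS_Q(\mu_Q)^2\Big)^{1/2}\\&\lesssim a\big(N\lambda^{(d-1)/2}\big)^{1/2}\big(\Lambda^2\log(2\lambda)\,\mathbb E\mu+|P|\lambda^{-2}\big)^{1/2}\\&\lesssim\Lambda r\sqrt{Ne}\;\lambda^{(d-5)/4}\sqrt{\log(2\lambda)}.\end{aligned}$$
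The sum over dyadic $\lambda$ converges because $d\le4$. Summing over groups and using (11),
$$\mathbb E\sum_i\gamma_i\hat f(x_i)\lesssim\Lambda\Big(\sum Nr^2\Big)^{1/2}\Big(\sum e\Big)^{1/2}\lesssim\sqrt m\,\Gamma_d(m).\qquad∎$$

**Specification of $\varepsilon_1$.** Lemmas 4.1 and 4.4 give $\operatorname{med}\Delta_n\le2\mathbb E\Delta_n\lesssim\Gamma_d(n)/\sqrt n$. Together with (6), this proves (4). In particular, for $d\le3$ the exponential inequality stated in [8] becomes true when $d_w(F,F_n)$ is replaced by $\Delta_n$.

## 5. An Example in Dimension Four

If $f$ is convex and differentiable, (1) and the tangent inequality at each $\xi_i$ give
$$(F_n-F)f\le\Delta_n\,(F_n|\nabla f|^2)^{1/2}.\tag{12}$$
This holds even when $f$ depends on the sample. We construct such an $f$, first on one cube and then on nested shells.

### 5.1. One Cube

The next lemma adapts the stopped multiscale construction of Ajtai, Komlós and Tusnády [2] to second derivatives.

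**Lemma 5.1.** *Let $n\ge256$. Suppose that the restriction of $F$ to $(0,1)^4$ is uniform with mass $p\ge n^{-1/2}$. There is a sample-dependent smooth function $g$, compactly supported in this cube, such that $\|\nabla^2g\|\le1$ and*
$$\mathbb E(F_n-F)g\gtrsim\sqrt{p\log n/n}.$$

*Proof.* Fix a smooth $\psi$, compactly supported in the cube, with $\int\psi=0$ and $\int\psi^2=1$. Let $T=\lfloor\log_{16}\sqrt n\rfloor$. For a dyadic subcube $Q$ of side $2^{-i}$, $0\le i<T$, let $\psi_Q$ be $\psi$ transplanted to $Q$ without changing its height. Put
$$c_Q=4^i\sqrt{n/p}\,(F_n-F)\psi_Q.$$
We use the elementary bound
$$\mathbb E[\sqrt n(F_n-F)\Theta]^4\lesssim(F\Theta^2)^2+F\Theta^4/n.\tag{13}$$
Since $16^T\le np$, we have $\mathbb Ec_Q^2=1$ and $\mathbb Ec_Q^4\lesssim1$.

For $\tau>0$, let $g_l$ be the sum of $\tau4^{-i}c_Q\psi_Q$ over all cubes of levels $i\le l$. Call a cube of level $l$ *good* if, for every $i\le l$, we have $\|\nabla^2g_i\|\le1$ throughout the level-$i$ cube containing it. Let $g$ be the same sum taken over the good cubes only. The good cubes containing a given point form an initial segment of levels, so $\|\nabla^2g\|\le1$.

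Fix $Q$ and $y\in Q$. Let $Q_i$ be the level-$i$ cube containing $Q$, and put $H_i=\nabla^2g_i(y)$ and $H_{-1}=0$. For $l<i$, each entry of $H_i-H_l$ equals $\sqrt{n/p}(F_n-F)\Theta$ for a deterministic $\Theta$ with
$$|\Theta|\lesssim\tau\sum_{l<k\le i}4^k\mathbf 1_{Q_k}.$$
Thus $F\Theta^2\lesssim\tau^2p(i-l)$ and $F\Theta^4\lesssim\tau^4p16^i$. By (13), the $L^4$ norm of $H_i-H_l$ is $\lesssim\tau\sqrt{i-l}$. Splitting the levels into dyadic blocks gives
$$\big\|\max_i\|H_i\|\big\|_{L^4}\lesssim\tau\sum_{2^k\le T}(T/2^k)^{1/4}2^{k/2}\lesssim\tau\sqrt T.$$
On $Q_i$, the matrix $\nabla^2g_i$ differs from $H_i$ by $\lesssim\tau\sum_{k\le i}2^{k-i}|c_{Q_k}|\lesssim\tau\max_k|c_{Q_k}|$. The last quantity has $L^4$ norm $\lesssim\tau T^{1/4}$. Hence
$$\mathbb P(Q\text{ is not good})\lesssim\tau^4T^2.$$

Take $\tau$ to be a small constant times $T^{-1/2}$. By Cauchy–Schwarz, $\mathbb E[c_Q^2\mathbf 1_{Q\text{ good}}]\ge1/2$. Therefore
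$$\mathbb E(F_n-F)g=\tau\sqrt{\frac pn}\sum_{i<T}16^{-i}\sum_{Q\text{ of level }i}\mathbb E[c_Q^2\mathbf 1_{Q\text{ good}}]\ge\frac{\tau T}2\sqrt{\frac pn}.\qquad∎$$

### 5.2. Nested Shells

Let $n$ be large, and let $M$ be the largest perfect square not exceeding $\frac18\log_2n$. Write $y=(y',y_4)\in\mathbb R^3\times\mathbb R$. For $0\le k<M$, introduce the coordinates
$$\eta=\sqrt M\,y',\qquad t_k=M(y_4+|y'|^2)-k.$$
Shell $k$ is the set where $y'\in[0,1]^3$ and $0\le t_k<1$. Let $F$ be uniform on each shell, and give shell $k$ mass proportional to $4^{-k}$.

In the coordinates $(\eta,t_k)$, shell $k$ consists of $M^{3/2}$ unit cubes. The change of coordinates has constant Jacobian, so each cube carries a uniform mass
$$p_k\asymp4^{-k}M^{-3/2}.$$
For large $n$, we have $p_k\ge n^{-1/2}$. Apply Lemma 5.1 in each cube, and let $g^{(k)}$ be the sum of the resulting functions. It satisfies $\|\nabla^2g^{(k)}\|\le1$. It also satisfies $|\nabla g^{(k)}|\le1$, since it vanishes near the boundaries of the cubes. Define
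$$f^{(k)}(y)=\frac1M\Theta_k(\eta,t_k),\qquad\Theta_k(\eta,t)=(t+1)_+^2+g^{(k)}(\eta,t).$$

*Convexity.* On $\{t_k<0\}$, the function $f^{(k)}$ agrees with the convex function $(t_k+1)_+^2/M$. On $\{t_k>-1\}$ it is smooth. If a direction in $y$ produces the velocity $\zeta=(\zeta',\zeta_4)$ in $(\eta,t_k)$, the second derivative in that direction is
$$\frac1M\big(\zeta^\top\nabla^2\Theta_k\,\zeta+2\,\partial_t\Theta_k\,|\zeta'|^2\big).$$
This is nonnegative outside the support of $g^{(k)}$. On that support, $\partial_t\Theta_k\ge1$, so the bracket is at least $2\zeta_4^2-|\zeta|^2+2|\zeta'|^2\ge0$. Thus each $f^{(k)}$ is convex, and so is
$$f=M^{-1/2}\sum_{k<M}2^kf^{(k)}.$$

*Gradient.* On shell $l$, we have $|\nabla f^{(k)}|\lesssim(l-k+2)_+$. Hence $|\nabla f|\lesssim M^{-1/2}2^l$ there, for every sample. It follows that
$$\mathbb EF_n|\nabla f|^2\lesssim\sum_{l<M}4^{-l}\cdot4^l/M=1.$$

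*Gain.* The deterministic part of $f$ contributes zero to $\mathbb E(F_n-F)f$. By Lemma 5.1,
$$\mathbb E(F_n-F)f\gtrsim M^{-1/2}\sum_{k<M}\frac{2^k}M\,M^{3/2}\sqrt{\frac{p_k\log n}n}\asymp M^{1/4}\sqrt{\frac{\log n}n}.$$

Taking expectations in (12) and applying Cauchy–Schwarz yields
$$(\mathbb E\Delta_n^2)^{1/2}\gtrsim(\log n)^{3/4}n^{-1/2}.$$
Now center $F$ and shrink it by an absolute factor into $B$. This changes $\Delta_n$ only by that factor. By (6), the median of $\Delta_n$ is within $O(n^{-1/2})$ of $(\mathbb E\Delta_n^2)^{1/2}$. A second use of (6) proves (5) for $d=4$, and embedding proves it for $d>4$. This completes the proof of Theorem 3.2. ∎

We have not removed the factor $(\log\log n)^{3/2}$ between the two bounds in dimension four, and we do not claim that (5) is sharp for $d\ge5$. The simplex in Theorem 3.2(b) has a dimension that grows with $n$. The example therefore limits radii that must serve all concave losses, and is consistent with the guarantees for fixed loss families in [5, 11].
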